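\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Gi}{\mathrm{G}}
\newcommand{\Mi}{\mathrm{M}}

\title{On the price of reconstruction certificates for VAEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A variational autoencoder (VAE) that comes with a tight risk certificate tends to reconstruct worse than one trained freely. We determine the worst-case cost of a certificate, over all certification methods and all training algorithms. For the Gibbs risk, which PAC-Bayes bounds control, accuracy $\epsilon$ costs of order $\epsilon^{-2}$ training points, so no general method improves on a held-out test set. For the mixture risk, which a VAE attains by letting its encoder choose among the models in the posterior, the cost falls to $\epsilon^{-1}$, for every $\epsilon$ down to $n^{-1/2}$, up to logarithms. This is optimal. In particular, any algorithm that trains on $n-\sqrt n$ points can be converted into one that uses $n$ points and reports a distribution-free certificate exceeding the original test loss by $\widetilde O(n^{-1/2})$ on average, where a test set gives $n^{-1/4}$. Nothing is assumed about capacity, stability or the learning curve. The proof rests on an exact identity for leave-one-out errors along a path of random deletions.
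\end{abstract}

\section{INTRODUCTION}

A Variational AutoEncoder \citep{KW} passes an input $\x$ through a stochastic encoder $q_\phi(\z|\x)$ and rebuilds it with a decoder $p_\theta(\x|\z)$. Its quality as a lossy code is measured by the reconstruction loss on new data. A \emph{risk certificate} is a number, computed from the sample, that bounds this loss with high probability whatever the data distribution.

\citet{CSDG} obtained such certificates for VAEs from PAC-Bayes theory, and met an obstacle. Minimising their bound gave tight certificates. Attenuating its Kullback--Leibler (KL) term gave better test reconstruction, but the certificates became vacuous. They suggested that some test performance may have to be given up in exchange for a tight certificate.

This question is not tied to one bound. Any training algorithm can be certified to accuracy $m^{-1/2}$ by withholding $m$ points from it. The aim of self-certified learning \citep{Freund,PO} is to do better, by using the same points to learn and to certify. We therefore ask: \emph{how many training points must be given up to obtain a certificate of a given accuracy?}

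\textbf{Related work.}
Later guarantees for VAEs involve the latent KL term \citep{MCG} or information-theoretic complexities \citep{CZS,FF}. Their tightness depends on properties of the trained model. The same holds for PAC-Bayes bounds with learnt or recursively updated priors \citep{DHGAR,WZCS}, and for recent certificates based on held-out error and agreement \citep{GZDL}. \citet{FBBT} study how PAC-Bayes bounds compare with test set bounds \citep{Langford} on small samples.

For arbitrary algorithms, cross-validation is at least as accurate as a single hold-out \citep{BKL}. Leave-one-out estimates can be much more accurate if the algorithm is stable \citep{RW,BKZ}, but stability is then an assumption. Bagging enforces stability \citep{SBW}. With $m$ points left out of each bag it does so at level $m^{-1/2}$, which is again the hold-out rate. \citet{LB} prove limits for a different task, that of testing the average performance of a black-box algorithm. We know of no earlier method that improves the order $m^{-1/2}$ for all algorithms, and of no lower bound of this order that applies to all methods.

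\textbf{Our approach.}
In reconstruction the encoder sees the target. A posterior over VAEs can therefore be used in two ways. One may draw the weights at random, as in PAC-Bayes, which gives the \emph{Gibbs risk}. Or one may treat the weights as a further latent variable that the encoder infers from $\x$, which gives the \emph{mixture risk}. We show that certifying the two risks has very different costs.

Our certificate repeatedly deletes a random training point, favouring those that are easy to reconstruct, and records the leave-one-out error. It is valid for every algorithm. When it is loose, the cause of the looseness can be used to build an algorithm with smaller mixture risk. This can happen only a few times before the gain outweighs the looseness.

\textbf{Summary of our contributions.}
The \emph{price} of a certificate is the loss in test performance plus the slack of the bound. We determine its worst-case order, up to logarithms in the last column:
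\begin{center}
\begin{tabular}{lcc}
\hline
Benchmark & Gibbs risk & Mixture risk\\
\hline
any algorithm, trained on $n-m$ points & $m^{-1/2}$ & $m^{-1}+n^{-1/2}$\\
smooth learning curve, trained on all $n$ points & $n^{-1/3}$ & $n^{-1/2}$\\
\hline
\end{tabular}
\end{center}
The Gibbs column shows that the suggested trade-off is real, and that no refinement of PAC-Bayes theory can remove it in general. The mixture column shows that autoencoders can escape it. Our main result is the upper bound in the top right entry (Theorem~\ref{thm-main}).

\section{NOTATION AND BACKGROUND}

The data $\x_1,\x_2,\dots$ are independent draws from an unknown distribution $\cD$ on $\mathcal X$, and $\cS_k=(\x_1,\dots,\x_k)$. A \emph{problem} consists of $\mathcal X$, a parameter space $\Omega$ and a loss $\ell:\Omega\times\mathcal X\to[0,1]$. All maps are measurable, $\delta\in(0,1/4]$, and $c,C$ are positive absolute constants that may change between occurrences.

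\subsection{Variational AutoEncoders and their mixtures}

For a VAE with weights $\omega=(\phi,\theta)$ we use the loss of \citet{CSDG}. It is $-\E_{q_\phi(\z|\x)}\log p_\theta(\x|\z)$, with a clamped Bernoulli decoder, rescaled to $[0,1]$. For a posterior $Q$ on $\Omega$, let
\[
\ell^\Gi(Q,\x)=\int\ell(\omega,\x)\,Q(d\omega),\qquad
p_Q(\x)=\int e^{-\ell(\omega,\x)}Q(d\omega),\qquad
\ell^\Mi(Q,\x)=-\log p_Q(\x).
\]
The Gibbs risk $R^\Gi(Q)$ and the mixture risk $R^\Mi(Q)$ are the expectations of $\ell^\Gi$ and $\ell^\Mi$ over $\x\sim\cD$. Both are convex in $Q$, they agree on a single model, and $0\le R^\Mi\le R^\Gi\le1$. The difference between them rewards diversity in $Q$ \citep{Masegosa}.

The mixture loss is attained by a VAE. Take the latent variable $(\omega,\z)$, with prior $Q(d\omega)p(\z)$. Encode $\x$ by drawing $\omega$ from $q(d\omega|\x)\propto e^{-\ell(\omega,\x)}Q(d\omega)$ and then $\z$ from $q_\phi(\z|\x)$, and decode with $p_\theta$. Then
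\[
\ell^\Mi(Q,\x)=\underbrace{\E_{q(\omega|\x)}\,\ell(\omega,\x)}_{\text{reconstruction loss}}
+\underbrace{\mathrm{KL}\big(q(\cdot|\x)\,\|\,Q\big)}_{\text{extra rate}} .
\]
So a certificate for $R^\Mi(Q)$ certifies the reconstruction loss of this VAE and also pays for its extra rate, which is at most $1/8$ nat.

Our upper bounds use only $\ell\in[0,1]$. They apply equally to a bounded $\beta$-VAE objective. They also apply whenever $e^{-\ell}$ is concave in the prediction, as for suitably scaled square and logarithmic losses, since $\ell^\Mi$ then bounds the loss of the averaged prediction.

\subsection{Elements from the theory of risk certificates}

Let $R$ be either risk. A \emph{learner} $A$ maps a sample to a posterior. This covers deterministic training, randomised training and the minimisation of PAC-Bayes objectives. Its \emph{learning curve} is $r_\cD(k)=\E R(A(\cS_k))$.

A \emph{certified learner} is a possibly randomised map $\cS_n\mapsto(Q,U)$ such that
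\[
\PP\big(R(Q)\le U\big)\ge1-\delta\qquad\text{for every }\cD .
\]
We may assume $U\in[0,1]$. We measure its quality by
\[
\Val=\E\max\{U,R(Q)\}=\underbrace{\E R(Q)}_{\text{test loss}}+\underbrace{\E\,(U-R(Q))_+}_{\text{slack}} .
\]
The maximum ensures that nothing is gained by announcing $U=0$ with probability $\delta$. For $1\le m\le n/2$, the \emph{price} of certification with $m$ spare points is
\[
\pi(n,m)=\sup_{\text{problem},\,A}\ \inf_{\text{certified learner}}\ \sup_\cD\ \big\{\Val-r_\cD(n-m)\big\}.
\]
We write $\pi^\Gi$ and $\pi^\Mi$ for the two risks. The certified learner knows $A$, and need not use it.

The baseline follows from Hoeffding's inequality.

\begin{thm}\label{thm-holdout}
Let $Q=A(\cS_{n-m})$, and let $U$ be its average loss on the other $m$ points plus $\sqrt{\log(1/\delta)/(2m)}$. This is a certified learner, and $\Val\le r_\cD(n-m)+C\sqrt{\log(1/\delta)/m}$.
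\end{thm}

We also use the known fact that a mixture can compete with the best of $K$ models at a fast rate. The version below combines the update of \citet{OLL} with the analysis of \citet{HZC}. A short proof is in Appendix~\ref{app-agg}.

\begin{thm}\label{thm-agg}
Given posteriors $Q_1,\dots,Q_K$ and $b$ fresh points, one can compute a convex combination $\widehat Q$ such that, for every $y>0$, with probability at least $1-e^{-y}$,
\[
R^\Mi(\widehat Q)\le\min_kR^\Mi(Q_k)+\frac{2\log K+5y}{b}.
\]
In particular, $\E\big(R^\Mi(\widehat Q)-\min_kR^\Mi(Q_k)\big)_+\le(2\log K+5)/b$.
\end{thm}

We call this \emph{aggregation}. It finds a good model at rate $1/b$, but does not reveal its risk to that accuracy.

\section{SELF-CERTIFIED RECONSTRUCTION}

We begin with the certificate, which works for either loss $\ell^\Gi$ or $\ell^\Mi$. Let $A$ be a learner that does not depend on the order of its sample. For a sample $\cS$ of size $k$, define the leave-one-out losses and their mean,
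\[
\ell_i=\ell\big(A(\cS\setminus\x_i),\x_i\big),\qquad L(\cS)=\frac1k\sum_{i=1}^k\ell_i .
\]
A \emph{deletion} removes one point from $\cS$, choosing $\x_i$ with probability proportional to $2-\ell_i$. Start from $\cS^0\sim\cD^N$ and obtain $\cS^i$ from $\cS^{i-1}$ by one deletion. Put
\[
L_i=L(\cS^{i-1}),\qquad R_i=R(A(\cS^i)).
\]
The $L_i$ are observed and the $R_i$ are not.

\begin{thm}\label{thm-del}
For every $\cD$, every such learner and every $1\le j<N$,
\begin{equation}\label{eq-id}
\E\prod_{i=1}^j\frac{2-L_i}{2-R_i}=1 .
\end{equation}
Consequently, with probability at least $1-\delta$, the posterior $\overline Q_j=\frac1j\sum_{i=1}^jA(\cS^i)$ satisfies
\begin{equation}\label{eq-cert}
R(\overline Q_j)\ \le\ U_j:=2-\Big(\delta\prod_{i=1}^j(2-L_i)\Big)^{1/j}\ \le\ \max_{i\le j}L_i+\frac{2\log(1/\delta)}{j}.
\end{equation}
\end{thm}

Proofs of this and the later theorems are given in the supplementary material. Identity \eqref{eq-id} comes from reversing time along the path, as in the equality of \citet{Jarzynski} and in annealed importance sampling \citep{Neal}.

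The bound has no complexity term, and its remainder is of order $1/j$ where a test set of size $j$ gives $1/\sqrt j$. This does not contradict the central limit theorem. Even for a constant learner, deleting $j$ easy points can raise the leave-one-out error by order $j/N$, and the two effects balance at $N^{-1/2}$.

For a general learner, \eqref{eq-cert} can be loose for two reasons. The learner may be unstable, so that $L_i$ is far from $R_i$. In that case bagging lowers its mixture risk. Or the deletions may damage the learner, so that $R_i$ exceeds $R_0$. In that case, by time reversal, \emph{adding} easy points improves it. Our main theorem exploits both facts.

\begin{thm}\label{thm-main}
Consider the mixture risk. Let $1\le m\le n/2$ and $t=\log(\log(8m)/\delta)$. For every problem and every learner $A$ on $n-m$ points, there is a certified learner on $n$ points such that, for every $\cD$,
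\[
\E\max\{U,R^\Mi(Q)\}\ \le\ \E R^\Mi\big(A(\cS_{n-m})\big)+\frac{Ct}{\sqrt n}+\frac{C\,(t^2+\log^3 2m)\log^2 2m}{m}.
\]
It uses $A$ as a black box, and $Q$ is a mixture of outputs of $A$ on subsamples.
\end{thm}

The learner $A$ may be a $\beta$-VAE of any size, or the KL-attenuated method of \citet{CSDG}. With $m\approx\sqrt n$, the certificate matches its test loss as closely as a second dataset of size $n$ would, up to logarithms. The slack can be larger only to the extent that $Q$ is better than the output of $A$.

The procedure has three steps, which use blocks of about $m/\log^2m$ points.
\begin{enumerate}
\item[(i)] Build $O(\log^2m)$ successive learners. Each aggregates a bagged version of the previous one with versions trained on additional easy points.
\item[(ii)] Run the deletion certificate on the bagged version of each learner.
\item[(iii)] Aggregate the resulting posteriors, and report the smallest certificate plus a correction for this last step.
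\end{enumerate}

This is a statement about information. The procedure retrains far too often to be practical. A cheap procedure exists when the learning curve is \emph{smooth}, meaning that for some $\kappa\ge0$,
\begin{equation}\label{eq-smooth}
r_\cD(n-k)\le r_\cD(n)+\kappa k/n\qquad\text{for all }k\le n/2 .
\end{equation}
Power laws have this property.

\begin{thm}\label{thm-smooth}
Consider the mixture risk and let $n\ge25$. For every learner $A$ there is a certified learner that calls $A$ at most $\frac12\log_2n$ times and satisfies, whenever \eqref{eq-smooth} holds,
\[
\Val\le r_\cD(n)+C\Big(\kappa+\log\frac{\log n}\delta\Big)\frac{\log n}{\sqrt n}.
\]
\end{thm}

The procedure does not need to know $\kappa$, and its certificate is valid even if \eqref{eq-smooth} fails. It bounds a telescoping sum of excess losses, an idea from \citet{WZCS}. We add an aggregation step, which forces these excess losses to have small variance.

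\section{LOWER BOUNDS}

For the Gibbs risk, the trade-off made by a test set is unavoidable, whatever the shape of the learning curve.

\begin{thm}\label{thm-gibbs}
Let $r:\{1,\dots,n\}\to[1/4,1/2]$ be non-increasing, let $1\le m<n$ satisfy $r(n-m)>r(n)$, and let $\eta>0$. There are a finite problem and a learner $A$ with the following property. For every certified learner for the Gibbs risk, there is a distribution $\cD$ such that $\max_k|r_\cD(k)-r(k)|\le\eta$, $\E R^\Gi(Q)\ge r(n)-\eta$, and
\[
\E R^\Gi(Q)\ge r(n)+\frac{r(n-m)-r(n)}4
\qquad\text{or}\qquad
\E\big(U-R^\Gi(Q)\big)_+\ge\frac1{80\sqrt m}.
\]
\end{thm}

Let $n\ge4$. Take $r(k)=1/2$ for $k<n-m$ and $r(k)=1/4$ otherwise, and apply the theorem with $m+1$. Together with Theorem~\ref{thm-holdout}, this gives
\[
\frac1{80\sqrt{m+1}}\le\pi^\Gi(n,m)\le C\sqrt{\frac{\log(1/\delta)}m}.
\]
Now take $r(k)=1/2-k/(4n)$ and $m=\lceil n^{2/3}\rceil$. For small $\eta$, \eqref{eq-smooth} holds with $\kappa=1$, and yet $\Val\ge r_\cD(n)+cn^{-1/3}$. A test set of size $n^{2/3}$ attains this order.

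Theorem~\ref{thm-main} is also optimal, up to logarithms.

\begin{thm}\label{thm-mixlow}
For $1\le m\le n/2$, we have $\pi^\Mi(n,m)\ge\max\big\{\frac1{40m},\frac1{16\sqrt n}\big\}$. The second bound holds already for a constant learner.
\end{thm}

The problems in these two theorems have $\{0,1\}$-valued losses, and they can be written as families of VAEs. Represent each point by a binary string and append as many ones. Let the encoder of $\omega$ be $\mathcal N(1-2\ell(\omega,\x),1)$. Let the decoder output $1/2$ on the string, and a clamped sigmoid of the latent variable on the appended ones. The reconstruction loss is then a fixed increasing affine function of $\ell$, and only the constants change. These families are artificial. They limit general-purpose methods, and do not exclude better certificates for a particular architecture.

\section{CONCLUSION}

A certificate of accuracy $\epsilon$ costs of order $\epsilon^{-2}$ training points, in the worst case, if the model is drawn from the posterior independently of the input. If the encoder may take part in that choice, it costs about $\epsilon^{-1}$ points, for every training algorithm. So the conflict between reconstruction and certification depends on how the posterior is used.

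We have not determined the logarithmic factors in $\pi^\Mi$, optimised constants, or run experiments. The main open question is whether the guarantee of Theorem~\ref{thm-main} can be reached with few training runs when the learning curve is not smooth.

\begin{thebibliography}{99}\small
\bibitem[Blum et~al.(1999)]{BKL} A. Blum, A. Kalai and J. Langford. Beating the hold-out: bounds for K-fold and progressive cross-validation. \emph{COLT}, 1999.
\bibitem[Bousquet et~al.(2020)]{BKZ} O. Bousquet, Y. Klochkov and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. \emph{COLT}, 2020.
\bibitem[Chen et~al.(2025)]{CZS} Q. Chen, J. Zhu and F. Shkurti. Generalization in VAE and diffusion models: a unified information-theoretic analysis. arXiv:2506.00849, 2025.
\bibitem[Ch\'erief-Abdellatif et~al.(2022)]{CSDG} B.-E. Ch\'erief-Abdellatif, Y. Shi, A. Doucet and B. Guedj. On PAC-Bayesian reconstruction guarantees for VAEs. \emph{AISTATS}, 2022.
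\bibitem[Dziugaite et~al.(2021)]{DHGAR} G. K. Dziugaite, K. Hsu, W. Gharbieh, G. Arpino and D. M. Roy. On the role of data in PAC-Bayes bounds. \emph{AISTATS}, 2021.
\bibitem[Foong et~al.(2021)]{FBBT} A. Foong, W. Bruinsma, D. Burt and R. Turner. How tight can PAC-Bayes be in the small data regime? \emph{NeurIPS}, 2021.
\bibitem[Freund(1998)]{Freund} Y. Freund. Self bounding learning algorithms. \emph{COLT}, 1998.
\bibitem[Futami and Fujisawa(2025)]{FF} F. Futami and M. Fujisawa. Information-theoretic generalization analysis for VQ-VAEs: a role of latent variables. \emph{NeurIPS}, 2025.
\bibitem[G\"oring et~al.(2026)]{GZDL} N. G\"oring, S. Zhang, B. DeMoss and A. A. Louis. Escaping parameter space: tight generalization bounds via representation quality. arXiv:2610.23729, 2026.
\bibitem[Hardt and Ullman(2014)]{HU} M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. \emph{FOCS}, 2014.
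\bibitem[Hoeffding(1948)]{Hoeffding} W. Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 19, 1948.
\bibitem[van der Hoeven et~al.(2023)]{HZC} D. van der Hoeven, N. Zhivotovskiy and N. Cesa-Bianchi. High-probability risk bounds via sequential predictors. Preprint, 2023.
\bibitem[Jarzynski(1997)]{Jarzynski} C. Jarzynski. Nonequilibrium equality for free energy differences. \emph{Phys. Rev. Lett.}, 78, 1997.
\bibitem[Kingma and Welling(2014)]{KW} D. P. Kingma and M. Welling. Auto-encoding variational Bayes. \emph{ICLR}, 2014.
\bibitem[Langford(2005)]{Langford} J. Langford. Tutorial on practical prediction theory for classification. \emph{JMLR}, 6, 2005.
\bibitem[Luo and Barber(2024)]{LB} Y. Luo and R. F. Barber. The limits of assumption-free tests for algorithm performance. Preprint, 2024.
\bibitem[Masegosa(2020)]{Masegosa} A. Masegosa. Learning under model misspecification: applications to variational and ensemble methods. \emph{NeurIPS}, 2020.
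\bibitem[Mbacke et~al.(2023)]{MCG} S. D. Mbacke, F. Clerc and P. Germain. Statistical guarantees for variational autoencoders using PAC-Bayesian theory. \emph{NeurIPS}, 2023.
\bibitem[Mhammedi et~al.(2019)]{MGG} Z. Mhammedi, P. Gr\"unwald and B. Guedj. PAC-Bayes un-expected Bernstein inequality. \emph{NeurIPS}, 2019.
\bibitem[Neal(2001)]{Neal} R. M. Neal. Annealed importance sampling. \emph{Statistics and Computing}, 11, 2001.
\bibitem[Orseau et~al.(2017)]{OLL} L. Orseau, T. Lattimore and S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. \emph{ALT}, 2017.
\bibitem[P\'erez-Ortiz et~al.(2021)]{PO} M. P\'erez-Ortiz, O. Rivasplata, J. Shawe-Taylor and C. Szepesv\'ari. Tighter risk certificates for neural networks. \emph{JMLR}, 22, 2021.
\bibitem[Rogers and Wagner(1978)]{RW} W. H. Rogers and T. J. Wagner. A finite sample distribution-free performance bound for local discrimination rules. \emph{Ann. Statist.}, 6, 1978.
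\bibitem[Soloff et~al.(2024)]{SBW} J. A. Soloff, R. F. Barber and R. Willett. Bagging provides assumption-free stability. \emph{JMLR}, 25, 2024.
\bibitem[Wu et~al.(2024)]{WZCS} Y.-S. Wu, Y. Zhang, B.-E. Ch\'erief-Abdellatif and Y. Seldin. Recursive PAC-Bayes: a frequentist approach to sequential prior updates with no information loss. \emph{NeurIPS}, 2024.
\end{thebibliography}

\clearpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

\section{PROOF OF THEOREM \ref{thm-agg}}\label{app-agg}

We use two elementary facts. The first is
\begin{equation}\label{eq-cosh}
\log\frac{1+e^Y}2=\frac Y2+\log\cosh\frac Y2\ge\frac Y2+\frac{Y^2}9\qquad(|Y|\le1).
\end{equation}
The second is a Bernstein-type inequality of the kind used by \citet{MGG}. If $Y_1,\dots,Y_b\in[-1,1]$ are adapted and $0<\lambda\le1/2$, then with probability at least $1-e^{-y}$,
\begin{equation}\label{eq-bern}
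\sum_i\E[Y_i\,|\,\text{past}]\le\sum_i(Y_i+\lambda Y_i^2)+y/\lambda .
\end{equation}
Indeed, $e^{-a-a^2}\le1-a$ for $|a|\le1/2$. Hence $\E[e^{-\lambda Y_i-\lambda^2Y_i^2}|\text{past}]\le e^{-\lambda\E[Y_i|\text{past}]}$, and Markov's inequality applies.

Set $w_{1,k}=1/K$. For $i=1,\dots,b$, let
\[
H_i=\sum_kw_{i,k}Q_k,\qquad w_{i+1,k}=\frac{w_{i,k}}2\Big(1+\frac{p_{Q_k}(\x_i)}{p_{H_i}(\x_i)}\Big).
\]
The weights always sum to one. Let $k$ minimise $R^\Mi(Q_k)$, and put $Y_i=\ell^\Mi(H_i,\x_i)-\ell^\Mi(Q_k,\x_i)$. Since $w_{b+1,k}\le1$, \eqref{eq-cosh} gives $\sum_i(Y_i+\frac29Y_i^2)\le2\log K$. By \eqref{eq-bern} with $\lambda=2/9$,
\[
\sum_i\big(R^\Mi(H_i)-R^\Mi(Q_k)\big)\le2\log K+5y
\]
with probability at least $1-e^{-y}$. Take $\widehat Q=\frac1b\sum_iH_i$ and use convexity. Integrating the tail gives the bound in expectation. \qed

\section{PROOF OF THEOREM \ref{thm-del}}

Let $\Lambda_j=\prod_{i\le j}(2-L_i)/(2-R_i)$. We define a second law for the path $(\cS^0,\dots,\cS^j)$, with expectation $\E^{(j)}$. Draw $\cS^j\sim\cD^{N-j}$. Then, for $i=j,\dots,1$, obtain $\cS^{i-1}$ from $\cS^i$ by an \emph{insertion}, which adds one point drawn from the probability measure
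\begin{equation}\label{eq-ins}
\frac{2-\ell(A(\cS^i),\x)}{2-R_i}\,\cD(d\x).
\end{equation}

\begin{lem}\label{lem-rev}
For every non-negative function $\psi$ of the unordered samples $\cS^0,\dots,\cS^j$, we have $\E[\Lambda_j\psi]=\E^{(j)}[\psi]$.
\end{lem}

\begin{proof}
Reorder $\cS^0$ as $\mathbf y=(\mathbf y_1,\dots,\mathbf y_N)$, where $\mathbf y_{N-i+1}$ is the $i$th deleted point and the $N-j$ survivors come first, in uniformly random order. Given $\cS^0$, a permutation that produces $\mathbf y$ is chosen with probability $W(\mathbf y)/N!$, where
\[
W(\mathbf y)=\prod_{i=1}^j\frac{2-\ell\big(A(\mathbf y_1,\dots,\mathbf y_{N-i}),\mathbf y_{N-i+1}\big)}{2-L(\mathbf y_1,\dots,\mathbf y_{N-i+1})}.
\]
Since $\cD^N$ is invariant under permutations, $\mathbf y$ has density $W$ with respect to $\cD^N$. Multiplying by $\Lambda_j$ replaces each denominator $2-L_i$ by $2-R_i$. The result is the density of the insertion path.
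\end{proof}

Taking $\psi=1$ gives \eqref{eq-id}. By Markov's inequality, $\prod_i(2-R_i)\ge\delta\prod_i(2-L_i)$ with probability at least $1-\delta$. By convexity of $R$ and the inequality of arithmetic and geometric means, $2-R(\overline Q_j)\ge\prod_i(2-R_i)^{1/j}$. This proves $R(\overline Q_j)\le U_j$.

The function $a\mapsto\log(2-a)$ is decreasing and $1$-Lipschitz on $[0,1]$. So $2-L_i\ge(2-a)e^{-(L_i-a)_+}$ for every $a\in[0,1]$. Using $1-e^{-y}\le y$, we obtain
\begin{equation}\label{eq-U}
U_j\le a+\frac2j\Big(\log\frac1\delta+\sum_{i\le j}(L_i-a)_+\Big)\qquad\text{for all }a\in[0,1].
\end{equation}
The choice $a=\max_iL_i$ completes the proof. \qed

\section{PROOF OF THEOREM \ref{thm-main}}

In this section $R=R^\Mi$ and $\ell=\ell^\Mi$, and the block size $b$ is a power of two. None of the constructions depends on $\cD$. Only their analysis does.

\subsection{One round}

Let $A$ be a learner on $s$ points with expected risk $r$, and let $N=s+2b$. For a sample of any size $k\ge s$, let $\bar A$ be the average of $A$ over all ordered $s$-tuples of distinct indices. By convexity, $\E R(\bar A(\cS_k))\le r$. Deletions and insertions are defined using $\bar A$, with $\cS^0$ of size $N$. Put
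\[
V=\E\big(p_{\bar A(\cS_s)}(\x)-p_{\bar A(\cS_N)}(\x)\big)^2,\qquad
\Gamma=\max_{1\le j\le b}\E^{(j)}(R_j-R_0)_+,\qquad
G=\max\{V/2,\Gamma\},
\]
where $\x\sim\cD$ is independent of the sample. Note that $G\in[0,1]$. We show that the certificate is tight if $G$ is small, and that the learner can be improved if $G$ is large.

\begin{lem}\label{lem-loo}
Let $\varepsilon=s^{-1/2}+9\sqrt{V/b}$. For $s+b<k\le N$, we have $\E\big(L(\cS_k)-R(\bar A(\cS_{k-1}))\big)^2\le\varepsilon^2$.
\end{lem}

\begin{proof}
For fixed $\x$, the variable $P_k=p_{\bar A(\cS_k)}(\x)$ is a U-statistic of order $s$, hence a reverse martingale in $k$. By \citet{Hoeffding}, its variance has the form $\sum_{a=1}^s\theta_a/\binom ka$, where the $\theta_a\ge0$ do not depend on $k$. This is convex in $k$.

Let $\gamma_k^2=\E(P_{k-1}-P_k)^2$, averaged also over $\x$. It is the decrement of the variance, so it is non-increasing in $k$, and $\sum_{k=s+1}^N\gamma_k^2=V$. Therefore $\gamma_k^2\le V/b$ for $s+b\le k\le N$. Since $P_k\in[1/e,1]$, the losses $-\log P_{k-1}$ and $-\log P_k$ differ by at most $e\gamma_k$ in $L^2$.

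The rest is the standard covariance argument for stable learners \citep{RW,BKZ}. Let
\[
g_i=\ell(\bar A(\cS_k\setminus\x_i),\x_i)-R(\bar A(\cS_k\setminus\x_i)).
\]
Define $g_1',g_2'$ in the same way, but with both $\x_1$ and $\x_2$ removed from the training set. Each $g_i$ or $g_i'$ has mean zero in $\x_i$. Also, $g_1'$ does not involve $\x_2$, and $g_2'$ does not involve $\x_1$. Hence
\[
\E g_1g_2=\E(g_1-g_1')(g_2-g_2')\le\E(g_1-g_1')^2\le e^2\gamma_{k-1}^2 .
\]
So $\frac1k\sum_ig_i$ has $L^2$ norm at most $k^{-1/2}+e\gamma_{k-1}$. Each $R(\bar A(\cS_k\setminus\x_i))$ is within $e\gamma_k$ of $R(\bar A(\cS_k))$ in $L^2$, and thus within $2e\gamma_k$ of $R(\bar A(\cS_{k-1}))$. The claim follows since $3e\le9$.
\end{proof}

\begin{lem}\label{lem-tight}
Run $b$ deletions from $\cS^0=\cS_N$, and define $U_j$ by \eqref{eq-cert} with $e^{-y}$ in place of $\delta$, where $y\ge1$. There is a random variable $Z\ge0$ such that $\min_{j\in\{1,2,4,\dots,b\}}U_j\le R_0+Z$ and
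\[
\E Z\le\frac{Cy}{\sqrt s}+\frac{Cy^2}b+C_1\log(2b)\,G,
\]
where $C_1\ge2$ is an absolute constant.
\end{lem}

\begin{proof}
Let $E_j$ be the event $\sum_{i\le j}|L_i-R_i|\le1$. The events $E_0$ and $E_1$ always hold. On $E_{j-1}$ this sum is at most $2$, so $\Lambda_j\ge e^{-2}$. Put
\[
Y_j=|L_j-R_j|\,\one_{E_{j-1}},\qquad D_j=(R_j-R_0)_+\,\one_{E_{j-1}}.
\]
Lemma~\ref{lem-rev} gives $\E D_j\le e^2\Gamma$ and $\E Y_j^2\le e^2\,\E^{(j)}(L_j-R_j)^2$. The last expectation involves only $\cS^j\sim\cD^{N-j}$ and one insertion, whose density \eqref{eq-ins} is at most $2$. By Lemma~\ref{lem-loo}, $\E Y_j^2\le2e^2\varepsilon^2\le16\varepsilon^2$.

If $E_j$ fails, then $\sum_{i\le j}Y_i>1$, as one sees by considering the first index of failure. Hence $\PP(E_j^c)\le(4j\varepsilon)^2$.

Let $\tau_0$ be the largest power of two not exceeding $\max\{1,\min\{b,1/\varepsilon\}\}$. Let $\tau$ be the largest power of two $j\le\tau_0$ for which $E_j$ holds. Below, sums over $j$ range over powers of two. We have
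\[
\PP(\tau=j)\le(8j\varepsilon)^2\ \text{ for }j<\tau_0,\qquad
\sum_{j<\tau_0}j\le\frac1\varepsilon,\qquad
\frac1{\tau_0}\le\frac1b+2\varepsilon .
\]
By \eqref{eq-U} with $a=R_0$, we get $U_\tau\le R_0+Z$, where
\[
Z=\frac2\tau\Big(y+\sum_{i\le\tau}Y_i+\sum_{i\le\tau}D_i\Big).
\]
We bound the three parts, using the Cauchy--Schwarz inequality for the second:
\begin{align*}
\E\,\frac1\tau&\le\frac1{\tau_0}+\sum_{j<\tau_0}64j\varepsilon^2\le\frac1b+66\varepsilon,\\
\E\,\frac1\tau\sum_{i\le\tau}Y_i&\le\sum_{j\le\tau_0}4\varepsilon\sqrt{\PP(\tau=j)}\le36\varepsilon,\\
\E\,\frac1\tau\sum_{i\le\tau}D_i&\le\sum_{j\le b}\frac1j\sum_{i\le j}\E D_i\le e^2\,\Gamma\log_2(2b).
\end{align*}
Finally, $y\sqrt{V/b}\le V/2+y^2/(2b)\le G+y^2/b$.
\end{proof}

\begin{lem}\label{lem-improve}
There is a learner $A^+$ on $s+7b$ points whose expected risk is at most $r-G+C\log(2b)/b$.
\end{lem}

\begin{proof}
Split the sample into $\cS_N$, a pool of $4b$ points, and $b$ final points.

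Insertions can be simulated without knowing $\cD$. Given the current sample $\cS$, go through the pool and accept a point $\x$ with probability $1-\ell(\bar A(\cS),\x)/2\ge1/2$. With an infinite pool, the accepted point would have exactly the law \eqref{eq-ins}.

For each $j\le b$, let $F_j=\bar A(\cS_{N-j})$. Start from $\cS_{N-j}$, make $j$ insertions in a single pass through the pool, and let $F_j'$ be the output of $\bar A$ on the result. If the pool runs out, set $F_j'=F_j$. By Hoeffding's inequality, this has probability at most $e^{-b/2}$. Therefore
\[
\E\min\{R(F_j),R(F_j')\}\le\E^{(j)}\min\{R_j,R_0\}+e^{-b/2}\le r-\E^{(j)}(R_j-R_0)_++e^{-b/2}.
\]

Next, $-\log$ has second derivative at least $1$ on $(0,1]$, and $P_N$ is a conditional expectation of $P_s$. Hence $\E R(\bar A(\cS_N))\le r-V/2$.

So the smallest risk among the $2b+1$ posteriors $\bar A(\cS_N),F_j,F_j'$ has expectation at most $r-G+e^{-b/2}$. Aggregate them on the final $b$ points, using Theorem~\ref{thm-agg}. Averaging the result over the internal coin flips can only lower its risk.
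\end{proof}

\subsection{Iteration}

Let $\mu=C_1\log(2b)\ge1$ and $J=\lceil C_0\log^2(2b)\rceil$. The absolute constant $C_0$ is chosen so that, for all $b\ge1$,
\begin{equation}\label{eq-J}
(1+1/\mu)^J>b\,(1+J).
\end{equation}
Let $b$ be the largest power of two with $8bJ\le m$. If there is none, then $m$ is bounded by an absolute constant and $U=1$ suffices. Otherwise $b\ge cm/\log^2(2m)$.

\emph{Construction.} Put $A_0=A$ and $A_{a+1}=A_a^+$, so that $A_a$ uses $n-m+7ab$ points. For each $a<J$, run the deletions of Lemma~\ref{lem-tight} for $A_a$, with
\[
y=\log\big(2J\log_2(2b)/\delta\big)\le Ct .
\]
This gives the posterior $Q^{(a)}=\bar A_a(\cS^0)$, and pairs $(\overline Q^{(a)}_j,U^{(a)}_j)$ for $j=1,2,4,\dots,b$. All of them are computed from the first $n-b$ points. There are $K=J(1+\log_2(2b))$ posteriors in total, and $\log K\le y$. Let $Q$ be their aggregate on the last $b$ points, and let
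\[
U=\min_{a,j}U_j^{(a)}+\frac{2\log K+5\log(2/\delta)}b .
\]

\emph{Validity.} By Theorem~\ref{thm-del} and a union bound, all the inequalities $R(\overline Q_j^{(a)})\le U_j^{(a)}$ hold with probability at least $1-\delta/2$. Theorem~\ref{thm-agg} then gives $R(Q)\le U$ with probability at least $1-\delta$.

\emph{Value.} Fix $\cD$, and let $r_a,G_a,Z_a$ be the quantities $r,G,Z$ of round $a$. For every $a<J$,
\[
\max\{U,R(Q)\}\le R(Q^{(a)})+Z_a+\frac{7y}b+\big(R(Q)-R(Q^{(a)})\big)_+ .
\]
Take expectations, and use Lemma~\ref{lem-tight}, Theorem~\ref{thm-agg} and $n-m\ge n/2$:
\begin{equation}\label{eq-val}
\Val\le r_a+\mu G_a+\frac{Ct}{\sqrt n}+\frac{Ct^2}b .
\end{equation}

It remains to choose $a$. Let $X_a=1/b+\sum_{i<a}G_i$. If $\mu G_a>X_a$ for every $a<J$, then $X_J\ge(1+1/\mu)^J/b$. Since $X_J\le1+J$, this contradicts \eqref{eq-J}. So some $a<J$ has $\mu G_a\le X_a$. For this $a$, Lemma~\ref{lem-improve} gives
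\[
r_a+\mu G_a\le r_0-\sum_{i<a}G_i+\frac{CJ\log(2b)}b+X_a\le r_0+\frac{C\log^3(2b)}b .
\]
Substituting in \eqref{eq-val} and using $b\ge cm/\log^2(2m)$ proves the theorem. \qed

\section{PROOF OF THEOREM \ref{thm-smooth}}

Again $R=R^\Mi$ and $\ell=\ell^\Mi$. Let $b_l=2^{J+1-l}\lceil\sqrt n\rceil$ for $l=1,\dots,J+1$, where $J\ge1$ is the largest integer for which $b_1\le n/2$. Then $J\le\frac12\log_2n$, $b_1>n/4$ and $2\sqrt n\le b_J\le4\sqrt n$.

Put $Q_1=A(\cS_{n-b_1})$. For $l=2,\dots,J$, take $n+1$ equally spaced posteriors on the segment from $Q_{l-1}$ to $A(\cS_{n-b_l})$. Let $Q_l$ be their aggregate on the points with indices $n-b_l+1,\dots,n-b_{l+1}$. The output is $Q=Q_J$.

Write $\rho_l=\E R(Q_l)$. The risk is $2$-Lipschitz in the position on a segment. By Theorem~\ref{thm-agg}, $\rho_l$ exceeds the expected minimum over the whole segment by at most $a_l=C\log(n)/b_l$. In particular,
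\begin{equation}\label{eq-rho}
\rho_l\le r_\cD(n)+\kappa b_l/n+a_l .
\end{equation}

Let $\Delta_1=\ell(Q_1,\cdot)$ and $\Delta_l=\ell(Q_l,\cdot)-\ell(Q_{l-1},\cdot)$. The midpoint of $Q_{l-1}$ and $Q_l$ lies on the segment. By \eqref{eq-cosh}, its loss is at most the average of their losses minus $\Delta_l^2/9$. Hence, for $l\ge2$ and an independent point $\x$,
\begin{equation}\label{eq-var}
\tfrac29\,\E\Delta_l(\x)^2\le\rho_{l-1}-\rho_l+2a_l .
\end{equation}

Put $w_l=b_J/b_l$ and $y=\log(J/\delta)$. Let $U_l$ be the average of $\Delta_l+\frac29w_l\Delta_l^2$ over the last $b_{l+1}$ points, plus $9y/b_J$. Let $U=\sum_lU_l$. Those points are independent of $\Delta_l$. So \eqref{eq-bern}, with $\lambda=2w_l/9$, gives
\[
\PP\Big(\int\Delta_l\,d\cD>U_l+9y'/b_J\Big)\le e^{-y-y'}\qquad(y'\ge0).
\]
Since $R(Q)=\sum_l\int\Delta_l\,d\cD$, the certificate is valid and $\E(R(Q)-U)_+\le9J/b_J$. By \eqref{eq-var},
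\[
\E U\le\Big[\rho_J+\sum_{l=2}^Jw_l(\rho_{l-1}-\rho_l)\Big]+2\sum_lw_la_l+w_1+\frac{9Jy}{b_J}.
\]
As $w_l=2^{l-J}$, the bracket is a convex combination of the $\rho_l$ in which $\rho_l$ has weight at most $2w_l$. We conclude from \eqref{eq-rho}, using $w_lb_l\le4\sqrt n$, $\sum_lw_la_l\le C\log(n)/\sqrt n$ and $w_1\le16/\sqrt n$. \qed

\section{PROOFS OF THEOREMS \ref{thm-gibbs} AND \ref{thm-mixlow}}

\subsection{Locking the models}

We first build problems in which a good model can be obtained only by running $A$ on a subsample. Encryption is used in a similar spirit by \citet{HU}. Here secret sharing suffices, and no computational assumption is made.

Fix a large integer $u$, a finite set $\mathcal A$ of \emph{names}, and a family $\mathcal T$ of non-empty subsets of $[u]=\{1,\dots,u\}$. A \emph{scheme} is a random pair $(\chi,a)$, where $\chi\in\{0,1\}^{\mathcal A\times[u]}$ and $a:\mathcal T\to\mathcal A$. It generates a random distribution as follows.

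Draw labels $y_{\alpha,j}$ independently and uniformly from $[u]$. Put $v_\alpha(j)=y_{\alpha,j}$ if $\chi_{\alpha,j}=0$. Otherwise draw $v_\alpha(j)$ uniformly from the other $u-1$ values. Let $\Omega=\mathcal A\times[u]^u$, identified with a cyclic group. For each $T\in\mathcal T$, draw shares $(h_{T,j})_{j\in T}$ in $\Omega$, uniformly subject to their sum being $(a(T),v_{a(T)})$. Let $\cD$ be uniform on the $u$ points
\[
\x^{(j)}=\big(j,\ (y_{\alpha,j})_{\alpha},\ (h_{T,j})_{T\ni j}\big),\qquad\text{with loss}\qquad
\ell\big((\alpha,v),\x^{(j)}\big)=\one\{v(j)\ne y_{\alpha,j}\}.
\]
If the indices of a sample are distinct and form a set $T\in\mathcal T$, the learner $A$ adds up the shares. Otherwise it returns a fixed model. In the first case its loss at $\x^{(j)}$ is $\chi_{a(T),j}$. The problem and the learner depend only on $(u,\mathcal A,\mathcal T)$.

Below, $o(1)$ refers to $u\to\infty$ and is uniform over certified learners. The indices of $\cS_n$ are distinct with probability $1-o(1)$. We condition on them and call their set $I$. A name is \emph{open} if it equals $a(T)$ for some $T\in\mathcal T$ with $T\subset I$. The \emph{view} consists of these values $a(T)$, and of the bits $\chi_{\alpha,j}$ with $\alpha$ open and $j\in I$. The \emph{ideal loss} of $(\alpha,v)$ at $j$ is $\chi_{\alpha,j}$ if $\alpha$ is open and $v(j)=v_\alpha(j)$, and is $1$ otherwise.

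\begin{lem}\label{lem-lock}
(i) Given $(\chi,a)$, the law of $\cS_n$ depends only on the view, in the same way for all schemes.
(ii) For any posterior computed from $\cS_n$, replacing the loss by the ideal loss changes each of the two risks by $o(1)$ in $L^1$.
\end{lem}

\begin{proof}
If $T\not\subset I$, at least one share is missing, so the observed shares are independent and uniform. If $T\subset I$, they reveal exactly $(a(T),v_{a(T)})$. The observed labels are uniform. For open $\alpha$ and $j\in I$, the value $v_\alpha(j)$ is generated from the label and $\chi_{\alpha,j}$. For $j\notin I$ it is uniform, whatever $\chi_{\alpha,j}$. This proves (i).

For (ii), condition on $\cS_n$ and $(\chi,a)$, and fix $j\notin I$. If $\alpha$ is not open, then $y_{\alpha,j}$ is uniform. If $\alpha$ is open, then $y_{\alpha,j}$ takes any given value other than $v_\alpha(j)$ with probability at most $1/(u-1)$. So for each model, the two losses at $j$ differ with probability at most $1/(u-1)$. Average over $Q$ and $j$. For the mixture risk, use that $\log$ is $e$-Lipschitz on $[1/e,1]$.
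\end{proof}

In each proof we compare two schemes, numbered $0$ and $1$. A certificate is valid for every $\cD$, so it is also valid on average under each scheme.

\subsection{Proof of Theorem \ref{thm-gibbs}}

Let $\mathcal A=\mathcal T$ consist of the subsets of $[u]$ of sizes $1,\dots,n$, and let $a(T)=T$. Put $k=\lfloor n/(4m)\rfloor$. Attach independent Gaussians $\xi_B$ of variance $1$ to the subsets $B\subset[u]$ of size $k+1$. Their mean is $0$ in scheme $0$, and $\frac12\binom n{k+1}^{-1/2}$ in scheme $1$. For $|T|=s\ge k$ and $j\notin T$, let
\[
\chi_{T,j}=\one\Big\{\binom sk^{-1/2}\sum_{B\subset T,\ |B|=k}\xi_{B\cup\{j\}}>\Phi^{-1}(1-r(s))\Big\},
\]
where $\Phi$ is the standard normal distribution function. For $s<k$ and $j\notin T$, let the $\chi_{T,j}$ be independent Bernoulli variables with mean $r(s)$ in both schemes. For $j\in T$, let $\chi_{T,j}=0$.

\emph{The schemes are hard to distinguish.} The view involves only the $\binom n{k+1}$ Gaussians with $B\subset I$, and variables whose law is the same in both schemes. The two mean vectors are at distance $1/2$. By Lemma~\ref{lem-lock}(i), the two laws of $\cS_n$ are at total variation distance at most $2\Phi(1/4)-1<1/5$.

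\emph{Their risks differ.} Let $r_i(s)$ be the mean of $\chi_{T,j}$ in scheme $i$, for $|T|=s$ and $j\notin T$. Then $r_1\ge r_0=r$. Suppose that $s>n-m$, so that $s\ge n/m\ge k$. In scheme $1$, the normalised sum has squared mean
\[
\frac14\cdot\frac{k+1}{n-k}\cdot\frac{\binom sk}{\binom nk}\ \ge\ \frac14\cdot\frac1{4m}\cdot\Big(1-\frac{km}n\Big)\ \ge\ \frac1{25m}.
\]
Here we used that the ratio of binomial coefficients is the probability that a random $k$-subset of $[n]$ avoids $n-s$ given points. The normal density exceeds $1/4$ on $[\Phi^{-1}(1/4),1/5]$. Hence
\[
r_1(s)\ge r(s)+\frac1{20\sqrt m}\qquad(s>n-m).
\]

\emph{Conclusion.} For a model $(T,v)$ with $T\subset I$, let $f$ be the fraction of indices $j$ with $v(j)=v_T(j)$. For other models let $f=0$. Define
\[
\widetilde R_i=\E_{(T,v)\sim Q}\big[f\,r_i(|T|)+1-f\big],\qquad w=\E_{(T,v)\sim Q}\big[f\,\one\{|T|>n-m\}\big].
\]
These are functions of the sample and of $Q$. The vectors $(\chi_{T,j})_{T\subset I}$, for $j\notin I$, are independent of each other and of the view, since they involve disjoint sets of variables. By Lemma~\ref{lem-lock} and Chebyshev's inequality, $\E|R^\Gi(Q)-\widetilde R_i|=o(1)$ in scheme $i$. With $g=r(n-m)-r(n)$, we have
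\[
\widetilde R_0\ge r(n)+(1-w)g,\qquad\widetilde R_1-\widetilde R_0\ge\frac w{20\sqrt m}.
\]

Let $E$ be the event $U\ge\widetilde R_1-1/(1000\sqrt m)$. By validity, it has probability at least $3/4-o(1)$ in scheme $1$. It therefore has probability at least $0.55-o(1)$ in scheme $0$. So in scheme $0$,
\[
\frac{\E R^\Gi(Q)-r(n)}g+20\sqrt m\ \E\big(U-R^\Gi(Q)\big)_+\ \ge\ \E[1-w+w\one_E]-0.02-o(1)\ \ge\ 0.53-o(1).
\]

The left side is the average over $\cD$ of a quantity bounded independently of $u$. Moreover, in scheme $0$, both $\E(r(n)-R^\Gi(Q))_+$ and $\E|R^\Gi(A(\cS_s))-r(s)|$ are $o(1)$, for each $s\le n$. By Markov's inequality, with probability $1-o(1)$ the distribution $\cD$ satisfies the two conditions involving $\eta$. For large $u$, one such $\cD$ makes the left side at least $1/2$. One of its two terms is then at least $1/4$. \qed

\subsection{Proof of Theorem \ref{thm-mixlow}}

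Let $\mathcal T$ consist of the subsets of size $n-m$, and let $\mathcal A=[K]$. Put $\lambda=1/(4m)$ and $p=1/(1+e^\lambda)$, so that $1/2-p\ge1/(20m)$.

In scheme $0$, the $\chi_{\alpha,j}$ are independent Bernoulli variables with mean $p$, and $a(T)$ is the same uniformly random name for all $T$. In scheme $1$, they are independent fair bits, and $a(T)$ minimises the score
\[
\sigma_T(\alpha)=\zeta_\alpha\exp\Big(\lambda\sum_{j\in T}\chi_{\alpha,j}\Big),
\]
where the $\zeta_\alpha$ are independent standard exponential variables.

Consider scheme $1$, and let $\alpha^*$ minimise $\sigma_I$. Given $\chi$, the scores $\sigma_I(\alpha)$ are independent exponential variables. So $\alpha^*=\alpha$ with probability proportional to $\exp(-\lambda\sum_{j\in I}\chi_{\alpha,j})$. As $K\to\infty$, the law of large numbers shows that $(\chi_{\alpha^*,j})_{j\in I}$ converges in law to independent Bernoulli variables with mean $p$. By symmetry, $\alpha^*$ is uniform and independent of these bits.

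Given $\chi$ and $\alpha^*$, the smallest score is exponential. The gap to the second smallest is an independent exponential variable with a smaller rate. Hence the ratio of these two scores exceeds $e^{\lambda m}$ with probability at least $e^{-\lambda m}=e^{-1/4}$. Removing $m$ indices lowers each score by a factor of at most $e^{\lambda m}$. So on this event $a(T)=\alpha^*$ for all $T\subset I$.

Since $1-e^{-1/4}<0.23$, we can fix $K$ so that the two views are at total variation distance at most $0.23$. By Lemma~\ref{lem-lock}(i), so are the two samples.

When only one name $\alpha$ is open, the ideal mixture loss of any posterior at $j$ is at least $\chi_{\alpha,j}$. For $j\notin I$, these bits are independent given the sample, with mean $p$ in scheme $0$ and $1/2$ in scheme $1$. Fix $0<\eta<1/2-p$. By validity and Lemma~\ref{lem-lock}(ii), in scheme $1$,
\[
\PP\big(\text{only one name is open and }U<1/2-\eta\big)\le1/4+o(1).
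\]
In scheme $0$ only one name is ever open. So there $U\ge1/2-\eta$ with probability at least $1/2$, for large $u$. In that scheme we also have $\E(p-R^\Mi(Q))_+=o(1)$, and $A$ has expected risk $p+o(1)$. On average over $\cD$, therefore,
\[
\Val-r_\cD(n-m)\ge\tfrac12\big(\tfrac12-\eta-p\big)-o(1).
\]
Letting $u\to\infty$ and $\eta\to0$ gives $\pi^\Mi(n,m)\ge1/(40m)$.

For the other bound, let $\Omega$ be a single model whose loss is Bernoulli, with mean $1/2$ or $1/2+1/(8\sqrt n)$. By Pinsker's inequality, the two laws of the sample are at total variation distance less than $1/4$. Validity under the second law forces $U\ge1/2+1/(8\sqrt n)$ with probability at least $1/2$ under the first. There, $\Val\ge1/2+1/(16\sqrt n)$. \qed

\end{document}
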